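# How staggered entry changes the excess over the boundary in the exponential model

Claude

*Autonomous unpublished manuscript*

**Abstract:** Patients arrive in a Poisson process of rate $\lambda$, their lifetimes are exponential, and the data are examined at each arrival. Consider a stopping region defined by the total time on test and the number of deaths. If the region is closed under reducing the number of deaths, then the probability of stopping within any given time on test is shown to be non-decreasing in $\lambda$. For the repeated likelihood ratio test, the limiting mean excess over the boundary is strictly decreasing in $\lambda$ when the failure rate is below its null value, and strictly increasing when it is above. Its exact range is found. The limiting effect of staggered entry on the expected sample size is unbounded near the null value, and it is a saving for failure rates just below that value.

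*AMS subject classifications:* 60K05, 62L10, 60E15.

*Keywords and phrases:* non-linear renewal theory, staggered entry, stochastic ordering, time reversal, total time on test.

## 1. Introduction

Refined approximations for a sequential test depend on the excess of the test statistic over the stopping boundary. If each response is seen before the next subject is enrolled, then the statistic is typically a random walk plus a slowly changing term, and the limiting distribution of the excess can be computed from fluctuation theory. This is the setting of Lai and Siegmund [11], treated at length in [15] and [16]. Kim and Woodroofe [9], [10] showed that staggered entry adds a stationary term, and they found the limiting distribution in that case. Their formula involves the infimum of a process with dependent increments, and it does not show whether staggered entry makes the excess larger or smaller. That question is answered here for the likelihood ratio statistic in the model that motivated their work.

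In this model, patient $k$ enters at time $\tau_{k-1}$, where $\tau_0=0$ and $\tau_1,\tau_2,\ldots$ form a Poisson process of rate $\lambda$. The lifetimes $L_k$ are independent of each other and of the arrivals, and are exponential with failure rate $\theta$. The data are examined at the times $\tau_n$, $n\ge1$. Let $K_n$ and $T_n^*$ be the number of deaths and the total time on test at $\tau_n$. The value $\lambda=0$ will stand for immediate responses, for which $K_n=n$ and $T_n^*=L_1+\cdots+L_n$. The repeated likelihood ratio test of $\theta=1$ uses

$$Z_n=K_n\log(K_n/T_n^*)+T_n^*-K_n,\qquad t_a=\inf\{n\ge n_0:Z_n>a\},\tag{1}$$

with $n_0$ fixed. By [10], if $\theta\neq1$ and $a\to\infty$, then $Z_{t_a}-a$ converges in distribution to a random variable $R$, and

$$E(t_a)=\frac{a+\rho-\nu-\frac12}{\mu}+o(1).\tag{2}$$

Here $\rho=E(R)$, and $\mu$ and $\nu$ are specified in Section 2. Also of interest is $\gamma=E(e^{-R})$, the usual correction factor for error probabilities.

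Since about $\lambda/\theta$ patients are still under observation at a typical time, one might expect staggered entry to cost about $\lambda/\theta$ extra patients and to have little other effect. In fact, $\rho$ and $\gamma$ are strictly monotone in $\lambda$, in directions that reverse at $\theta=1$. When $\theta$ is near one, the change in $\rho/\mu$ outweighs the cost of the unfinished observations. So, for each $\lambda>0$, if $\theta$ is slightly less than one and $a$ is large, then the test (1) enrolls *fewer* patients on average than it would with immediate responses.

There is also an exact result. Consider any test that stops and rejects when $(T_n^*,K_n)$ enters a region that is closed under reducing $K_n$. Its significance level is a non-decreasing function of $\lambda$, so a calculation that assumes immediate responses gives only a lower bound for the level.

The direction of these effects has a simple explanation. With immediate responses, every look comes just after a death. This is the worst moment for seeing evidence of long life and the best for seeing evidence of short life. Staggered entry loosens the tie between looks and deaths, while keeping one look per death in the long run.

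The use of total time on test as a clock goes back to Epstein and Sobel [5]. Delayed observations were studied by Anderson [3], and staggered entry in the proportional hazards model by Sellke and Siegmund [14]. Recent work such as [12] concerns error control under staggered entry and does not aim to evaluate the excess. The two extreme cases below are known. The case $\lambda=0$ is a random walk with one exponential tail ([6], Ch. XII), and the limit $\lambda\to\infty$ leads to a Lévy process observed at Poisson times ([1], [2]). Comparisons for $0<\lambda<\infty$ appear to be new. The proofs borrow the time reversal associated with Burke's Theorem ([4], [8]) and the use of tail sums to compare Markov chains ([7]).

Section 2 develops a comparison lemma for the forward equations of the trial. The theorems are in Section 3, and Section 4 illustrates them. One technical lemma is proved in the Appendix.

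## 2. Preliminaries

Throughout, $\omega=\lambda/\theta$ and $\pi_k=e^{-\omega}\omega^k/k!$. For $\theta\ne1$, let

$$c=\log(1/\theta),\qquad b=e^c-1=\frac{1-\theta}{\theta},\qquad \mu=b-c.$$

Then $\mu>0$, and $b$ and $c$ have the sign of $1-\theta$.

To state what is needed from [10], extend the arrivals and lifetimes to negative times. Let $Z^*_{-i}$ be $1-\theta$ times the time on test accumulated during $(\tau_{-i},0]$, minus $c$ times the number of deaths in that interval. Let $N$ be the number of patients alive just before time $0$, let $W$ be the sum of their residual lifetimes, and put

$$H=\Big[\inf_{i\ge1}Z^*_{-i}\Big]_+,\qquad \xi_0=cN-(1-\theta)W.$$

Theorems 3 and 4 of [10], applied to its Example 2, assert that $R$ has density

$$\frac1\mu P[H>x],\qquad x>0,\tag{3}$$

and that (2) holds with $\nu=E(\xi_0H)/\mu$. For $\lambda=0$ the same statements hold with $N=\xi_0=0$ and with $Z^*_{-i}$ a random walk whose steps are distributed as $(1-\theta)L_1-c$.

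Now measure time by $u=\theta\times(\text{total time on test})$. When $k\ge1$ patients are alive, deaths occur at rate one on this clock and arrivals at rate $\omega/k$. The clock stops when no one is alive, so a death with $k=1$ is followed at once by an arrival. This description is also correct for $\lambda=0$.

Let $\chi:[0,\infty)\times\mathbb Z\to\{0,1\}$ be a Borel function, not depending on $\omega$. Suppose that the trial continues after an arrival at time $u$, with $j$ deaths recorded, iff $\chi(u,j)=1$. Let $p_k(u,j)$ be the probability that at time $u$ the trial is still running, with $k\ge1$ patients alive and $j$ dead. Write $f^-(j)=f(j-1)$ for any function of $j$, and let

$$F_0p=p_1^-,\qquad F_kp=\frac\omega k\,p_k\quad(k\ge1).$$

Then the forward equations are

$$\partial_up_k=(\mathcal Ap)_k:=-p_k+p_{k+1}^--F_kp+\chi F_{k-1}p,\qquad k\ge1,\tag{4}$$

with the initial condition

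$$p_k(0,j)=\mathbf 1\{k=1,\ j=0\}.\tag{5}$$

The same equations will also be used with the initial condition

$$p_k(0,j)=\pi_{k-1}\qquad\text{for all }j\in\mathbb Z.\tag{6}$$

Differential equations in $u$ are understood in integrated form, coordinate by coordinate. For each $z\ge1$, the operator $\mathcal A$ is bounded in the norm $\sup_{k,j}z^k|p_k(j)|$, uniformly in $u$, and it is affine in $\omega$. Both initial arrays are smooth functions of $\omega$ in these norms. So Picard iteration gives a unique bounded solution on every finite time interval. The solution is smooth in $\omega\ge0$, and $p$ and $\partial_\omega p$ are bounded in all of these norms. This justifies the summations below.

**Lemma 1.** *Let $\omega>0$ and $\sigma=\pm1$, and suppose that $\sigma\chi(u,j)$ is non-decreasing in $j$. Let $p$ solve (4), either with (6), or with (5) and $\sigma=1$. Then $D_k=F_kp-p_{k+1}^-$ satisfies $\sigma D_k\ge0$ for all $k$. Moreover, for all $v>0$ and $j\in\mathbb Z$,*

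$$-\sigma\,\partial_\omega\sum_{k=1}^\infty p_k(v,j)\ \ge\iint_{0<s<u<v}e^{-(1+\omega)(v-s)}\,[1-\chi(u,j)]\;|\chi-\chi^-|(s,j)\;p_1(s,j-1)\,ds\,du\ \ge0.\tag{7}$$

*Proof.* The following observation is used three times. Suppose that a bounded array $y$ satisfies

$$\partial_uy=-(1+\omega)y+\mathcal By+f,$$

where $\mathcal B=\mathcal B(u)$ has non-negative entries and uniformly bounded row sums, $f\ge0$, and $y(0)\ge0$. Then iteration of the integral equation gives

$$y(v)\ge\int_0^ve^{-(1+\omega)(v-u)}f(u)\,du\ge0.\tag{8}$$

In particular, $p\ge0$.

Next, (4) may be written $\partial_up_k=-p_k-D_k+\chi F_{k-1}p$, and $F_{k-1}p=p_k^-+D_{k-1}$ with $D_0=0$. It follows that

$$\partial_uD_k=-\Big(1+\frac\omega k\Big)D_k+D_{k+1}^-+\frac\omega k\chi D_{k-1}+\frac\omega k(\chi-\chi^-)p_k^-$$

for $k\ge1$. Initially, $D\ge0$ under (5) and $D=0$ under (6). So (8) applies to $\sigma D$, giving $\sigma D\ge0$ and

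$$\sigma D_1(u,j)\ge\omega\int_0^ue^{-(1+\omega)(u-s)}\,|\chi-\chi^-|(s,j)\,p_1(s,j-1)\,ds.\tag{9}$$

The derivative in $\omega$ is handled by adding a term that telescopes in $k$. Let

$$(\mathcal Tp)_k=kp_{k+1}-(k-1)p_k,\qquad r=\omega\,\partial_\omega p+\mathcal Tp.$$

Then $r=0$ at $u=0$. This is clear under (5). Under (6) it follows from $\omega\partial_\omega\pi_{k-1}=(k-1-\omega)\pi_{k-1}$ and $k\pi_k=\omega\pi_{k-1}$. Further,

$$\partial_ur-\mathcal Ar=\big[\omega(\partial_\omega\mathcal A)+\mathcal T\mathcal A-\mathcal A\mathcal T\big]p.$$

To compute the right side, use $F_0\mathcal Tp=p_2^-$ and $F_k\mathcal Tp=(k+1)F_{k+1}p-(k-1)F_kp$ for $k\ge1$. The four terms of (4) contribute, in order,

$$0,\qquad p_{k+1}^--p_{k+2}^-,\qquad F_{k+1}p-F_kp,\qquad \chi D_1\mathbf 1\{k=1\}.$$

Thus

$$\partial_ur_k=(\mathcal Ar)_k+D_{k+1}-D_k+\chi D_1\mathbf 1\{k=1\}.$$

Let $G_k=\sum_{i\ge k}r_i$, so that $G_1=\omega\,\partial_\omega\sum_kp_k$. Summing the last display,

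$$\partial_uG_k=-G_k+G_{k+1}^-+\chi F_{k-1}r-(1-\chi)\sum_{i\ge k}F_ir-\big[1-\chi\mathbf 1\{k=1\}\big]D_k.\tag{10}$$

Summation by parts gives

$$\sum_{i\ge k}F_ir=\frac\omega kG_k-\sum_{i>k}\frac{\omega\,G_i}{i(i-1)}.$$

If $k\ge2$, then $F_{k-1}r=\omega(G_{k-1}-G_k)/(k-1)$. If $k=1$, then $G_2^-+\chi F_0r=(1-\chi)G_2^-+\chi G_1^-$. After these substitutions, the coefficient of $G_k$ in (10) is at least $-(1+\omega)$, all other coordinates of $G$ have non-negative coefficients, and the row sums are bounded. So (8) applies to $-\sigma G$, and

$$-\sigma G_1(v,j)\ge\int_0^ve^{-(1+\omega)(v-u)}[1-\chi(u,j)]\,\sigma D_1(u,j)\,du.$$

Inserting (9) and dividing by $\omega$ gives (7). □

For the rest of this section, $\theta\ne1$. Time reversal connects (4) with the density (3). Consider a chain with the rates described above: from $k\ge1$ it moves down at rate one and up at rate $\omega/k$, and it moves up from $0$ at once. Let $u_i$ be the time of its $i^{\rm th}$ downward jump and $M_i$ the number of upward jumps that precede this jump. Writing $P_k$ for the chain started at $k$, let

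$$q_k^v(x)=P_k[\,bu_i-cM_i>x\ \text{ for all } i \text{ with } u_i\le v\,],$$

$$q^v=\sum_{k\ge0}\pi_kq_k^v,\qquad \hat q^v=\sum_{k\ge1}\pi_{k-1}q_k^v,$$

for $x\in\mathbb R$ and $0\le v\le\infty$. The superscript is omitted when $v=\infty$. Observe that $q_k^v\downarrow q_k$ as $v\to\infty$, and that $q_0^v(x)=q_1^v(x+c)$.

**Lemma 2.** *(a) $P[N=k,\ H>x]=\pi_kq_k(x)$ for $x\ge0$. In particular, $R$ has density $q/\mu$.*

*(b) Fix $x$ and $v<\infty$, and let $x(u,j)=x-b(v-u)-cj$. Then $p_k(u,j)=\pi_{k-1}q_k^u[x(u,j)]$ solves (4) and (6) with $\chi(u,j)=\mathbf 1\{x(u,j)<0\}$.*

*(c) For $k\ge1$, $q_k$ is Lipschitz continuous and, for a.e. $x>0$,*

$$bq_k'(x)=-q_k(x)-\frac\omega k\,[q_k(x)-q_{k+1}(x+c)].\tag{11}$$

*Proof.* Part (a) is clear if $\lambda=0$. If $\lambda>0$, then the number alive at negative calendar times is a stationary birth and death process, with rates $\lambda$ and $k\theta$ and marginal distribution $\pi$. Such a process is reversible. When it is read backwards from time $0$, its upward jumps are the deaths and its downward jumps are the arrivals. After the change of clock it is the chain above, started at $N$, and $Z^*_{-i}=bu_i-cM_i$. The infimum defining $H$ is attained, since $Z^*_{-i}/i\to\mu$. This proves (a).

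Conditioning on the first jump gives

$$q_k^u(x)=e^{-(1+\omega/k)u}+\int_0^ue^{-(1+\omega/k)w}\Big[\frac\omega kq_{k+1}^{u-w}(x-bw+c)+\mathbf 1\{x<bw\}\,q_{k-1}^{u-w}(x-bw)\Big]dw$$

for $k\ge1$. Replace $x$ by $x(u,j)$, multiply by $\pi_{k-1}$, and use $\omega\pi_{k-1}=k\pi_k$. The result is the integrated form of (4) and (6), which proves (b). Taking $u=\infty$ in the display and differentiating in $x$ gives (c). □

For $\lambda=\infty$, define $H$ from $bu_i-cM_i$ in the same way, with the upward and downward jumps now occurring in independent Poisson processes of rate one. Let $q(x)=P[H>x]$ for $x>0$, and define the distribution of $R$ by (3). The next lemma is proved in the Appendix.

**Lemma 3.** *Fix $\theta\ne1$. There are $B,\delta>0$, not depending on $\lambda$, for which $q(x)$ and $\hat q(x)$ are at most $Be^{-\delta x}$ for $x>0$. For each $\lambda\in[0,\infty]$, $\int_0^\infty q\,dx=\mu$. Finally, $\rho$ and $\gamma$ are continuous functions of $\lambda\in[0,\infty]$.*

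**Lemma 4.** *Let $\lambda<\infty$. If $\phi$ is Lipschitz continuous and vanishes on $(-\infty,0]$, then*

$$\mu E\phi(R)=\int_{-\infty}^\infty\hat q(x)\,\mathcal L\phi(x)\,dx,\qquad\text{where}\quad \mathcal L\phi(x)=b\phi'(x)+\phi(x-c)-\phi(x).\tag{12}$$

*Proof.* Multiply (11) by $\pi_{k-1}$ and sum over $k\ge1$. Since $q_0(x)=q_1(x+c)$, the result is

$$q(x)=-b\hat q'(x)+\hat q(x+c)-\hat q(x)$$

for a.e. $x>0$. Now multiply by $\phi$ and integrate by parts, using Lemma 3. □

**Lemma 5.** *Let $0<\lambda<\infty$ and $\Gamma=e^{1+\omega}$.*

*(a) If $\theta<1$, then $e^{x/b}q(x)$ is non-increasing in $x\ge0$,*

$$q_1(z)\ge e^{-\omega\Gamma}\mu/b\quad\text{for }z\le c,\qquad\text{and}\qquad E(NH)\le\omega\Gamma e^{\omega\Gamma}\mu.$$

*(b) If $\theta>1$, then $q_1(z)\ge1-e^z$ for $z<0$.*

*Proof.* If $\theta<1$, then Lemma 1 applies with $\sigma=1$ to the solution in Lemma 2(b). For this solution, $D_k(v,0)=\pi_k[q_k^v(x)-q_{k+1}^v(x+c)]$. Letting $v\to\infty$,

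$$q_{k+1}(x+c)\le q_k(x)\tag{13}$$

for all $k$ and $x$. By (11), $e^{x/b}q_k(x)$ is non-increasing in $x\ge0$ for $k\ge1$, and hence also for $k=0$. This gives the first assertion and, with it, $\mu\le bq(0)$.

A chain in state $1$ makes no jump for a time $c/b$ with probability at least $1/\Gamma$, since $c<b$. So $q_0(x-c)\le\Gamma q_0(x)$, and (13) gives $q_k(x)\le q_0(x-kc)\le\Gamma^kq_0(x)$. Thus $q(0)\le e^{\omega\Gamma}q_0(0)=e^{\omega\Gamma}q_1(c)$, and the second assertion follows because $q_1$ is non-increasing. For the third,

$$E(NH)=\sum_kk\pi_k\int_0^\infty q_k\,dx\le\omega\Gamma e^{\omega\Gamma}\int_0^\infty\pi_0q_0\,dx\le\omega\Gamma e^{\omega\Gamma}\mu.$$

If $\theta>1$, let $\Pi(u)$ count the downward jumps, and let $Y(u)=bu-c\Pi(u)$. Under $P_1$, $M_i\ge i-1$, so that $bu_i-cM_i\ge Y(u_i-)$. Since $\Pi$ is a Poisson process of rate one and $b=e^c-1$, the process $e^{-Y}$ is a martingale. Hence $P[\inf_uY(u)\le z]\le e^z$, which proves (b). □

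## 3. Main results

The first theorem is exact and allows non-linear boundaries. The others concern the limiting behavior of the test (1).

Call a Borel set $C\subset[0,\infty)\times\{0,1,\ldots\}$ a *lower region* if $(v,j)\in C$ implies $(v,i)\in C$ for $0\le i\le j$. Let

$$t=\inf\{n\ge1:(T_n^*,K_n)\in C\},$$

with the convention that $T_t^*=K_t=\infty$ when $t=\infty$.

**Theorem 1.** *If $C$ is a lower region, then for all $\theta>0$ and $0<v<\infty$, $P[T_t^*\le v]$ is a non-decreasing function of $\lambda\in[0,\infty)$.*

*Proof.* Let $\chi(u,j)=\mathbf 1\{(u/\theta,j_+)\notin C\}$. This is non-decreasing in $j$, and $P[T_t^*>v]=\sum_j\sum_kp_k(\theta v,j)$, where $p$ solves (4) and (5). By Lemma 1, each inner sum is non-increasing in $\omega>0$, and it is continuous at $\omega=0$. □

**Corollary 1.** *If $C$ is a lower region, then $P[t<\infty]$ is non-decreasing and $E(K_t)$ is non-increasing in $\lambda\in[0,\infty)$.*

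*Proof.* For the first assertion, let $v\to\infty$. For the second, the deaths form a Poisson process of rate one on the clock $u$, and $\theta T_t^*$ is a stopping time. So $E(K_t)=\theta E(T_t^*)$. □

**Theorem 2.** *Fix $\theta\ne1$, and regard the distribution of $R$ as a function of $\lambda\in[0,\infty)$.*

*(a) If $\theta<1$, then $E(R-y)_+$ is non-increasing in $\lambda$ for every $y\ge0$, $\rho$ is strictly decreasing, and $\gamma$ is strictly increasing. Moreover, $P[R>y]\le e^{-y/b}$ for all $y\ge0$, with equality when $\lambda=0$.*

*(b) If $\theta>1$, then $E(R-y)_+$ is non-decreasing in $\lambda$ for every $y\ge0$, $\rho$ is strictly increasing, and $\gamma$ is strictly decreasing.*

*Proof.* Let $\sigma$ be the sign of $c$. Then Lemma 1 applies to the solution in Lemma 2(b), for which $\sum_kp_k(v,0)=\hat q^v(x)$. Letting $v\to\infty$ shows that $\sigma\hat q(x)$ is non-increasing in $\omega\ge0$ for every $x$.

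For strictness, let $J$ be the open interval with endpoints $0$ and $c$, and take $x\in J$ and $v>2c/b$. In (7), with $j=0$, substitute $w=x-b(v-u)$ and $z=x-b(v-s)+c$. Up to null sets, the factors involving $\chi$ restrict the integral to

$$\{0<w<x,\ z\in J\}\quad\text{if }c>0,\qquad\qquad\{0<w<z-c,\ z\in J\}\quad\text{if }c<0.$$

On these sets, $v-s\le2c/b$ and $p_1(s,-1)\ge e^{-\omega}q_1(z)$. By Lemma 5, then, $-\sigma\partial_\omega\hat q^v(x)\ge m(\omega,x)$, where

$$m(\omega,x)=\frac{e^{-\omega-2(1+\omega)c/b}}{b^2}\times\begin{cases}xc\,e^{-\omega\Gamma}\mu/b,&c>0,\\[4pt] \int_c^0(z-c)(1-e^z)\,dz,&c<0.\end{cases}\tag{14}$$

This is positive and does not depend on $v$. Now suppose that $\phi$ is as in Lemma 4 and that $\mathcal L\phi\ge0$ a.e. Then, for $0\le\omega_1<\omega_2$,

$$\sigma\mu\,[E_{\omega_1}\phi(R)-E_{\omega_2}\phi(R)]\ge\int_J\int_{\omega_1}^{\omega_2}m(\omega,x)\,\mathcal L\phi(x)\,d\omega\,dx.\tag{15}$$

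If $\phi(x)=(x-y)_+$, then $\mathcal L\phi\ge(b-c)\phi'\ge0$ by convexity. If $y=0$, then also $\mathcal L\phi(x)\ge|x-c|$ on $J$. If $\phi(x)=(1-e^{-x})_+$, then the relation $b=e^c-1$ gives $\mathcal L\phi(x)=|e^{c-x}-1|\mathbf 1_J(x)$ a.e. All the monotonicity assertions now follow from (15).

Finally, let $\theta<1$. For $\lambda=0$, (11) shows that $R$ is exponential with mean $b$. For $\lambda>0$, the ratio of the density of $R$ to this exponential density is non-increasing, by Lemma 5. This implies the bound on $P[R>y]$. □

Below, a subscript on $\rho$, $\gamma$ or $E$ denotes the value of $\lambda$. Let

$$\psi(s)=bs+e^{-cs}-1.$$

This function is convex, vanishes at $0$ and $-1$, and tends to infinity in both directions. Let $\beta$ be the root of $\psi(\beta)=1$ that has the sign of $1-\theta$.

**Theorem 3.** *Fix $\theta\ne1$. As $\lambda$ ranges over $(0,\infty)$, the values of $\rho$ are exactly the numbers strictly between $\rho_0$ and $\rho_\infty$, and those of $\gamma$ are exactly the numbers strictly between $\gamma_0$ and $\gamma_\infty$. If $\theta<1$, then*

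$$\rho_0=b,\qquad\rho_\infty=\frac1\beta,\qquad\gamma_0=\theta,\qquad\gamma_\infty=\frac\beta{1+\beta}.$$

*If $\theta>1$, then*

$$\rho_0=\frac{c^2}{2\mu}-1,\qquad\rho_\infty=\rho_0+\mu-\frac1\beta,\qquad\gamma_0=\frac{ce^c-b}\mu,\qquad\gamma_\infty=\Big(1+\frac1\beta\Big)\gamma_0.$$

*Proof.* The first assertion follows from Theorem 2 and Lemma 3. The formulas are standard calculations, included for completeness.

For $\lambda=0$ and $\lambda=\infty$, the sequence $bu_i-cM_i$ is a random walk. Its step $U$ satisfies

$$Ee^{sU}=\frac{e^{-cs}}{1-bs}\qquad\text{and}\qquad Ee^{sU}=\frac1{1-\psi(s)},$$

respectively. With $\sigma$ the sign of $b$, $P[\sigma U>x]$ is proportional to $e^{-\kappa x}$ for $x\ge0$, where $\kappa=1/|b|$ and $\kappa=|\beta|$, respectively. This is clear in the first case. In the second, $U$ is the value of a Lévy process $Y$ with exponent $\psi$ at an independent standard exponential time. The process $\sigma Y$ has no upward jumps. By the martingale $e^{\beta Y(u)-u}$, it reaches $x$ before the exponential time with probability $e^{-|\beta|x}$, and it then starts afresh.

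Next, $H$ is distributed as $(U-V)_+$, where $V\ge0$ is independent of $U$ and $-V$ is distributed as the overall minimum of the walk, including its initial value $0$. If $\theta<1$, it follows that $P[H>x]$ is proportional to $e^{-\kappa x}$. So $R$ is exponential with rate $\kappa$.

If $\theta>1$, then the undershoot of the walk below a negative level is exponential with rate $\kappa$. Since $Ee^{-U}=1$, optional stopping gives $P[V>x]=(1-1/\kappa)e^{-x}$. Also $(V-U)_+$ is distributed as $V$, so that $Ee^{sH}-1=(Ee^{sU}-1)Ee^{-sV}$. Thus, for $-1<s<0$,

$$Ee^{sR}=\frac{Ee^{sH}-1}{\mu s}=\frac{(Ee^{sU}-1)(1+s/\kappa)}{\mu s(1+s)}.$$

For $\lambda=0$ this is $\psi(s)/[\mu s(1+s)]$. For $\lambda=\infty$ it is the same expression multiplied by $(1-s/\beta)/[1-\psi(s)]$. The formulas follow by expanding at $s=0$ and letting $s\downarrow-1$. □

By (2), the limit

$$d(\theta,\lambda)=\lim_{a\to\infty}[E_\lambda(t_a)-E_0(t_a)]$$

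exists for $\theta\ne1$. It is the asymptotic cost of staggered entry, measured in patients.

**Theorem 4.** *Fix $0<\lambda<\infty$. Then $d(\theta,\lambda)>0$ for all $\theta>1$, and*

$$\liminf_{\theta\to1}\,(\theta-1)\,d(\theta,\lambda)>0.\tag{16}$$

*In particular, $d(\theta,\lambda)\to-\infty$ as $\theta\uparrow1$, and $d(\theta,\lambda)\to\infty$ as $\theta\downarrow1$.*

*Proof.* Both $N$ and $H$ are determined by the arrivals and deaths before time $0$. Given these, the residual lifetimes are exponential with mean $1/\theta$, so the conditional mean of $\xi_0$ is $-\mu N$. Hence $\nu=-E(NH)$ and

$$d(\theta,\lambda)=\frac{\rho_\lambda-\rho_0}{\mu}+\frac{E(NH)}\mu.\tag{17}$$

By Theorem 2, the first term has the sign of $\theta-1$. The second is non-negative, and it remains bounded as $\theta\uparrow1$ by Lemma 5.

As $\theta\to1$, $b\sim c\sim1-\theta$ and $\mu\sim c^2/2$. So (14) provides an $\eta>0$ for which $m(\omega,x)\ge\eta|x|$ whenever $x\in J$, $0<\omega\le2\lambda$, and $\theta$ is sufficiently close to one. Taking $\phi(x)=x_+$, $\omega_1=0$ and $\omega_2=\lambda/\theta$ in (15),

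$$\frac{|\rho_\lambda-\rho_0|}{\mu}\ge\frac{\eta\lambda}{\theta\mu^2}\int_J|x|\,|x-c|\,dx=\frac{\eta\lambda|c|^3}{6\theta\mu^2}\sim\frac{2\eta\lambda}{3|1-\theta|}.$$

Together with (17), this gives (16). □

**Remark.** Theorem 1 does not have a mirror image for regions that are closed under increasing the number of deaths. To see this, let $C=\{(v,j):j\ge1\}$. Then $\theta T_t^*$ is at least the clock time of the first death, which is standard exponential for every $\lambda$. There is equality when $\lambda=0$, and strict inequality with positive probability when $\lambda>0$. As $\lambda\to\infty$, the number alive at the first death is $O_p(\sqrt\omega)$, so the wait for the next arrival tends to zero in probability. Thus the distribution of $T_t^*$ is not monotone in $\lambda$. The monotonicity in Theorem 2(b) is a property of the limit $a\to\infty$.

## 4. Examples

**Example 1** (One-sided tests). Consider testing $\theta=1$ against $\theta<1$, that is, against longer survival. Each of the following is a lower region:

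$$\Big\{(v,j):\int_0^1y^je^{(1-y)v}\,\Lambda(dy)>e^a\Big\},\qquad\Big\{(v,j):v_0\le v\le v_1,\ j<v,\ j\log\frac jv+v-j>a\Big\}.$$

In the first, $\Lambda$ is a probability distribution on $(0,1)$. This gives the mixture tests and, for degenerate $\Lambda$, the one-sided sequential probability ratio test. The second gives the one-sided repeated likelihood ratio test, truncated by total time on test. By Corollary 1, the significance level and the power of each test are non-decreasing in the arrival rate, for every $a$. □

**Example 2** (The size of the effect). For the test (1), Theorem 3 gives the following ranges.

| $\theta$ | $\beta$ | $\rho_0$ | $\rho_\infty$ | $\gamma_0$ | $\gamma_\infty$ |
|---|---|---|---|---|---|
| $1/2$ | $1.690$ | $1.000$ | $0.592$ | $0.500$ | $0.628$ |
| $2$ | $-3.86$ | $0.244$ | $0.696$ | $0.794$ | $0.589$ |

As $\theta\to1$, $\beta c$ tends to a root of $z+e^{-z}=2$, namely $1.841$ if $\theta\uparrow1$ and $-1.146$ if $\theta\downarrow1$. The corresponding limits of $\rho_\infty/\rho_0$ are $0.543$ and $3.62$. □

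**Example 3** (Fixed width intervals). Stopping when the observed information exceeds $a$ leads to the region $\{(v,j):v^2>a\max(j,1)\}$. This is a lower region, so the expected number of deaths at stopping is non-increasing in $\lambda$. The rule in Example 1 of [10] uses $n(T_n^*/K_n)^2$ instead. It depends on $n$ as well as on $(T_n^*,K_n)$, and it is not covered by the results above. □

## 5. Appendix

This section contains the proof of Lemma 3.

For the tail bound, use $q_k(x)\le P_k[bu_1-cM_1>x]$. If $\theta<1$, this is at most $e^{-x/b}$. If $\theta>1$, it is at most $P_k[M_1>x/|c|]$. For $0<\omega<\infty$ and $n\ge1$,

$$P_k[M_1\ge n]=\prod_{i=0}^{n-1}\frac\omega{\omega+k+i}\le2^{1-n}\Big(\prod_{i=1}^{n-1}\frac\omega{k+i}\Big)^{1/2}=2^{1-n}\Big(\frac{\pi_{k+n-1}}{\pi_k}\Big)^{1/2}.$$

By the Schwarz Inequality, $\sum_k\pi_kP_k[M_1\ge n]\le2^{1-n}$. Since $P_k[M_1\ge n]$ is non-increasing in $k$, the same bound holds with $\pi_{k-1}$ in place of $\pi_k$. So $q(x)$ and $\hat q(x)$ are at most $2^{1-x/|c|}$. The extreme cases are immediate, because $M_1\le1$ when $\lambda=0$ and $P[M_1\ge n]=2^{-n}$ when $\lambda=\infty$.

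The identity $E(H)=\mu$ follows from the recursion of Loynes [13]. The increments of $Z^*_{-i}$ come from a stationary ergodic sequence $U_n$ with mean $\mu$, so that $Z^*_{-i}=U_0+\cdots+U_{1-i}$. Let

$$V_n=\sup_{i\ge0}\,[-(U_n+\cdots+U_{n+1-i})],\qquad H_n=(U_n-V_{n-1})_+,$$

where an empty sum is zero. Then $V_n$ is finite, $H_0=H$, and $H_n-U_n=V_n-V_{n-1}$. Average over $1\le n\le l$ and let $l\to\infty$. The right side tends to zero in probability, so the Ergodic Theorem gives $E(H)=\mu$.

For continuity, let $\lambda_n\to\lambda\in[0,\infty]$, and write $q_{(n)}$ and $q$ for the corresponding functions. For each fixed $l$, the distribution of $(u_i,M_i)_{i\le l}$ converges in total variation. If $\lambda<\infty$, this is because the initial distribution and the jump rates converge. If $\lambda=\infty$, it is because $N/\omega_n\to1$ in probability, so that the upward rate tends to one over any fixed number of jumps. Therefore

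$$\limsup_{n\to\infty}q_{(n)}(x)\le P\Big[\min_{i\le l}(bu_i-cM_i)>x\Big],$$

and the right side decreases to $q(x)$ as $l\to\infty$. By the tail bound, $\int_0^\infty(q_{(n)}-q)_+\,dx\to0$. Since both functions integrate to $\mu$, it follows that $\int_0^\infty|q_{(n)}-q|\,dx\to0$. This gives the convergence of $\gamma$ and, using the tail bound once more, that of $\rho$. □

## References

[1] Albrecher, H. and Ivanovs, J. (2017). Strikingly simple identities relating exit problems for Lévy processes under continuous and Poisson observations. *Stochastic Process. Appl.* **127** 643–656.

[2] Albrecher, H., Ivanovs, J. and Zhou, X. (2016). Exit identities for Lévy processes observed at Poisson arrival times. *Bernoulli* **22** 1364–1382.

[3] Anderson, T. W. (1964). Sequential analysis with delayed observations. *J. Amer. Statist. Assoc.* **59** 1006–1015.

[4] Burke, P. J. (1956). The output of a queuing system. *Operations Res.* **4** 699–704.

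[5] Epstein, B. and Sobel, M. (1955). Sequential life tests in the exponential case. *Ann. Math. Statist.* **26** 82–93.

[6] Feller, W. (1971). *An Introduction to Probability Theory and Its Applications*, Vol. II, 2nd ed. Wiley, New York.

[7] Keilson, J. and Kester, A. (1977). Monotone matrices and monotone Markov processes. *Stochastic Process. Appl.* **5** 231–241.

[8] Kelly, F. P. (1979). *Reversibility and Stochastic Networks*. Wiley, Chichester.

[9] Kim, D.-Y. and Woodroofe, M. (2003). Non-linear renewal theory with stationary perturbations. *Sequential Anal.* **22**.

[10] Kim, D.-Y. and Woodroofe, M. (2006). A non-linear Renewal Theorem with stationary and slowly changing perturbations. *IMS Lecture Notes Monogr. Ser.* **50**.

[11] Lai, T. L. and Siegmund, D. (1977, 1979). A nonlinear renewal theory with applications to sequential analysis I, II. *Ann. Statist.* **5** 946–954 and **7** 60–76.

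[12] Lindon, M. and Kallus, N. (2026). Design-based anytime-valid inference for randomized experiments with delayed outcomes and staggered entry. arXiv:2603.25971.

[13] Loynes, R. M. (1962). The stability of a queue with non-independent inter-arrival and service times. *Proc. Cambridge Philos. Soc.* **58** 497–520.

[14] Sellke, T. and Siegmund, D. (1983). Sequential analysis of the proportional hazards model. *Biometrika* **70** 315–326.

[15] Siegmund, D. (1985). *Sequential Analysis: Tests and Confidence Intervals*. Springer, New York.

[16] Woodroofe, M. (1982). *Nonlinear Renewal Theory in Sequential Analysis*. SIAM, Philadelphia.
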